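# Trust-Based Task Allocation with Near-Optimal Welfare Guarantees in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-based mechanisms allocate tasks that may fail by pooling the agents' reports about one another's reliability. The generalised trust-based mechanism (GTBM) of Ramchurn et al. (2009) is efficient when everybody tells the truth. However, it can also have strict equilibria in which every agent lies and all welfare is lost. We ask how much expected welfare can be guaranteed in *every* Bayes–Nash equilibrium when the agents share a prior that the centre does not know.

First, suppose that values and costs are bounded, trust is a weighted average of opinions, and tasks succeed independently. For any ε > 0, we give a mechanism all of whose equilibria are within ε of efficiency under every common prior. Its expected subsidy exceeds the GTBM's worst-case truthful subsidy by an arbitrarily small amount. Second, we treat arbitrary trust functions, assuming finite type sets, no self-assigned tasks and positive success probabilities. We determine exactly the best guarantee of any finite mechanism, and construct one prior-free mechanism that comes within ε of it for every distribution of types. In both mechanisms, truth-telling is an individually rational ex-post equilibrium that reproduces the GTBM's allocation and payments with probability at least 1 − ε. The main tool is a system of private random *tickets*, which lets a rarely used report control the welfare of every equilibrium.

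## 1. Introduction

A centre that allocates tasks needs to know what each contractor charges and how likely it is to deliver. The second kind of information is usually scattered among customers and competitors, who have their own stakes in the decision. Ramchurn et al. (2009) showed how to collect it. Their GTBM combines the agents' opinions through a trust function, selects the allocation of highest expected welfare, and pays each agent according to which tasks are completed.

The guarantee of the GTBM is conditional: an agent wants to be truthful provided that the other reports are true. If they are false, it may prefer to lie too, and the lies can support one another. This is more serious than the familiar multiplicity of equilibria in Vickrey auctions, where bad equilibria use weakly dominated strategies. The bad equilibria of the GTBM can be strict.

The obvious repair is to make the agents bet on the accuracy of the pooled forecast. Small bets cannot dislodge a strict equilibrium, while large bets expose the centre or the agents to large payments. Moreover, for some trust functions no bet of any size helps, because the agents jointly know something that is invisible to each of them.

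In this paper we determine when the bad equilibria can be removed, and show that large bets are not needed to remove them. Our contributions are as follows.

1. We introduce tickets: correlated private numbers that tell each agent which of its reports will be used. If the agents have a common objective, every equilibrium does almost as well as a designated profile of reports, although that profile is almost never used (Lemma 1). No order structure or complementarity is required.

2. For weighted-average trust with independent successes, we give a two-round mechanism that is within ε of efficient in every equilibrium of every common prior (Theorem 1). It allows many requesters and bounded, real-valued, combinatorial values and costs. Each agent sends at most three reports, and any bound on the GTBM's subsidy carries over to all equilibria, up to an arbitrarily small error (Proposition 2).

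3. For arbitrary trust functions on finite type sets, with no self-assigned tasks and positive success probabilities, we give an exact formula for the best guarantee of any finite mechanism. One small perturbation of the GTBM comes within ε of it for all type distributions at once (Theorem 2). Thus the guarantee is not improved by knowing the distribution or by unlimited subsidy. With independent successes, means, medians and beta reputation scores lose nothing, whereas a trimmed mean can lose everything.

Section 2 reviews earlier work. Section 3 presents the model and shows how the GTBM fails. Section 4 treats weighted averages, Section 5 treats general trust functions, and Section 6 discusses the limits of the results.

## 2. Related Work

Porter, Ronen, Shoham, and Tennenholtz (2008) used execution-contingent payments to elicit each performer's own probability of success. Mezzetti (2004) obtained efficiency with interdependent values by conditioning transfers on realised payoffs. The GTBM builds on both. Zhao, Ramchurn, and Jennings (2015) and Bergemann et al. (2024) extend such payments to other environments. These results establish that a truthful, efficient equilibrium exists. We bound the welfare of all equilibria.

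Controlling all equilibria is the subject of full implementation. Abreu and Matsushima (1992) introduced the use of repeated reports, one of which is disciplined by a rare lottery, and we borrow this idea. Bergemann and Morris (2009) characterise approximate implementation for arbitrary beliefs. Their condition limits interdependence, and even an average of two opinions cannot be implemented in their sense (see Section 6). Artemov, Kunimoto, and Serrano (2013) and Ollár and Penta (2023) obtain positive results by restricting beliefs. Banerjee, Chen, and Sun (2025) implement in correlated equilibrium under complete information. Closest to our solution concept, Bergemann and Morris (2008) show in a linear model that assuming an unknown common prior can make equilibrium unique. We treat multidimensional types and arbitrary trust functions.

Our tests of the agents' reports use established tools: quadratic scoring (Brier, 1950), random prices (Becker, DeGroot, & Marschak, 1964), and the principle that individual optimality implies joint optimality in smooth concave teams (Radner, 1962). The obstruction in Section 5.1 is a vector form of the non-separability condition of DeMarzo and Skiadas (1999) and Ostrovsky (2012). Ostrovsky shows that it governs whether prediction markets aggregate information in the limit. His traders have no stake in a decision based on the price, and that stake is our main difficulty. Section 5.2 adapts agreement protocols (Geanakoplos & Polemarchakis, 1982; Aaronson, 2005), with discounted scores as in Dimitrov and Sami (2008).

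Finally, tickets are related to contagion in the electronic mail game (Rubinstein, 1989), and to the role of potential maximisers under incomplete information (Ui, 2001; Frankel, Morris, & Pauzner, 2003). Halac, Lipnowski, and Rappoport (2021) and Morris, Oyama, and Takahashi (2024) design such contagion for supermodular games with binary actions. Games of reporting have neither property. Our proof instead shifts an entire sequence of reports by one place, an idea we take from the analysis of spatially coupled codes (Yedla, Jian, Nguyen, & Pfister, 2014).

## 3. Task Allocation with Trust

We first describe the setting and the GTBM. We then give a bad equilibrium and state the solution concept.

### 3.1 The Setting

There are $n\ge2$ agents and a set $\mathcal A$ of $m$ *assignments*. An assignment specifies a task, its requester and its performer. The feasible allocations form a family $\mathcal K$ of subsets of $\mathcal A$, which contains all singletons and is closed under taking subsets. For $K\in\mathcal K$, let $K_i$ be the assignments requested by $i$, and $K^i$ those performed by $i$.

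If $K$ is attempted and $S\subseteq K$ is completed, agent $i$ obtains $v_i(S)-c_i(K)$ plus its payment. Here $v_i(S)=v_i(S_i)$ and $c_i(K)=c_i(K^i)$. Both vanish at $\emptyset$ and are normalised to lie in $[0,1]$. The set $S$ is publicly observed, and agents are risk neutral.

The type of agent $i$ is $\theta_i=(u_i,\eta_i)$. It consists of its *preferences* $u_i=(v_i,c_i)$ and its *opinion* $\eta_i$ about the performers, which Ramchurn et al. call its expected quality of service. A *forecast* $q$ specifies a distribution $q(\cdot\mid K)$ of the completed set for each $K$. The trust function $tr$ maps the true opinions to the true forecast $tr(\eta)$. Write

$$u_i(K,q)=\sum_{S\subseteq K}q(S\mid K)\,v_i(S)-c_i(K),\qquad W(K;u,q)=\sum_i u_i(K,q)\in[-n,n].$$

Let $K^*(u,q)$ maximise $W(\cdot\,;u,q)$, with ties broken in a fixed order. We abbreviate $W(K;\theta)=W(K;u,tr(\eta))$ and $K^*(\theta)=K^*(u,tr(\eta))$, and put $W^*(\theta)=\max_KW(K;\theta)$.

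### 3.2 Failure of the GTBM

Given reports $\hat\theta$, the GTBM attempts $K=K^*(\hat\theta)$ and pays agent $i$

$$r_i(\hat\theta_{-i},K,S)=\sum_{j\ne i}\big[\hat v_j(S)-\hat c_j(K)\big]-B_i(\hat\theta_{-i}).\tag{1}$$

Throughout, we fix functions $B_i$ with $0\le B_i(\theta_{-i})\le W^*(\theta)$ for all $\theta$. This covers both $B_i=0$ and the minimum marginal contribution rule of Ramchurn et al.

If the others report their preferences truthfully, agent $i$ expects $W(K;\theta)-B_i(\hat\theta_{-i})$. Hence truth-telling is an *ex-post equilibrium*: at every $\theta$, it is a best response to truth-telling. It is also *individually rational*: at every $\theta$, it gives each agent nonnegative expected utility.

**Example 1.** A laboratory can commission three assays from a contractor, at additive costs $1$, $1$ and $0.6$. It gains $10$ if the first two both succeed, and a further $1$ if the third succeeds. These amounts are public, and we leave them unnormalised. Each of the two parties holds one of two opinions about the success probabilities:

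$$\eta'=(0.9,\,0.1,\,0.1),\qquad \eta''=(0.1,\,0.9,\,0.9).$$

Trust is the average of their opinions, and assays succeed independently. Suppose both hold $\eta''$.

| Reports | Allocation chosen | True welfare |
|---|---|---|
| both $\eta''$ | $\{3\}$ | $0.3$ |
| one of each | $\{1,2\}$ | $-1.1$ |
| both $\eta'$ | $\emptyset$ | $0$ |

*Table 1: Outcomes of the GTBM in Example 1.*

If both report $\eta'$, either would lose $1.1$ by switching to the truth. So lying is a strict equilibrium, and it survives any side payments of absolute value at most $0.5$.

This is consistent with the dominant-strategy notion of Ramchurn et al. (2009, Definition 7), in which an agent treats the other reports as true.

### 3.3 Equilibria Under an Unknown Prior

**Definition 1.** An *information structure* is a collection of jointly distributed random variables $t_1,\dots,t_n$, where agent $i$ observes $t_i$ and $\theta_i$ is a function of $t_i$. Conditional on all the $t_i$, execution follows $tr(\eta)$.

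Types may be correlated, and agents may know anything about one another. We include private randomisation in $t_i$, so mixed and correlated equilibria are covered. A *plan* specifies all of an agent's messages in a mechanism, and a *strategy* maps $t_i$ to a plan. All maps are assumed measurable.

**Definition 2.** A strategy profile is a *$\delta$-equilibrium* if no agent can raise its ex-ante expected utility by more than $\delta$ by changing its strategy. An *equilibrium* is a $0$-equilibrium.

Our mechanisms depend on the trust function, but not on the information structure.

## 4. The Ticket Mechanism for Weighted-Average Trust

In this section preferences are arbitrary, $\eta_i\in[0,1]^{\mathcal A}$, and assignments succeed independently with probabilities

$$p_a=\sum_iw_{ia}\eta_{ia},\qquad w_{ia}\ge0,\quad\sum_iw_{ia}=1.\tag{2}$$

This is the standard trust function of Ramchurn et al. (2009, Equation 9). We identify a vector of probabilities with the forecast it generates. Coupling the outcomes assignment by assignment gives, for any preferences,

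$$|u_i(K,p)-u_i(K,q)|\le\|p-q\|_1.\tag{3}$$

A small bet can make a report accurate if that report hardly affects the allocation. We first show how such a report can nevertheless govern welfare. We then construct the bets and assemble the mechanism.

### 4.1 Tickets

Each agent will privately receive a number $k_i\in\{0,\dots,H\}$, its ticket, and will choose a report depending on it. Ticket $0$ means that the report subject to the bet is used. An agent can always deviate by acting as if its ticket were one lower. Let $D_ik$ be the vector $k$ with $k_i$ replaced by $\max(k_i-1,0)$.

**Lemma 1.** *For all $\xi,\rho\in(0,1)$ there are $H$ and $\Lambda\ge1$, both bounded by a polynomial in $n$, $1/\xi$ and $1/\rho$, and a random vector $k\in\{0,\dots,H\}^n$ such that:*

*(a) $\Pr[k_i=0]\le\rho$ for each $i$.*

*(b) If $F:\{0,\dots,H\}^n\to[-n,n]$ and $\sigma\ge0$ satisfy $\mathbb EF(D_ik)\le\mathbb EF(k)+\sigma$ for each $i$, then*

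$$\mathbb EF(k)\ge F(0,\dots,0)-\xi-\Lambda\sigma.$$

*Proof.* Set

$$b=\lceil4n/\xi\rceil,\quad N=\big\lceil\max(8n^2/\xi,\,5b/\rho)\big\rceil,\quad H=N^3,\quad T=n(N^3+N^2),\quad\lambda=b/T.$$

Run a countdown from $k^0=(H,\dots,H)$, where $k^{\ell+1}=D_ik^\ell$ for an independent, uniformly random $i$ at each step. Let $G=(1+\lambda)^T\ge1+b$ and

$$g_\ell=\frac{\lambda(1+\lambda)^\ell}{G-1}\qquad(0\le\ell\le T).$$

Then $g_0+\dots+g_{T-1}=1$ and $g_\ell\le2\lambda$. Independently draw $\ell\in\{0,\dots,T-1\}$ with probability $g_\ell$, and put $k=k^\ell$.

(a) The number of times $i$ is selected in $\ell$ steps is binomial with mean $\ell/n$. If $\ell\le n(N^3-N^2)$, Chebyshev's inequality gives $\Pr[k_i^\ell=0]\le N^3/N^4=1/N$. The remaining values of $\ell$ have total probability at most $2nN^2\cdot2\lambda\le4b/N$. Hence $\Pr[k_i=0]\le5b/N\le\rho$.

(b) Let $f_\ell=\mathbb EF(k^\ell)$ and $\bar f=\mathbb EF(k)=\sum_{\ell<T}g_\ell f_\ell$. Applying $D_i$ for a uniformly random $i$ advances the countdown by one step. Averaging the hypothesis over $i$ therefore gives

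$$\bar f+\sigma\ \ge\ \sum_{\ell<T}g_\ell f_{\ell+1}=\frac{\bar f-g_0f_0+g_Tf_T}{1+\lambda}.$$

With $\Lambda=(1+\lambda)/\lambda$, this rearranges to

$$\bar f\ \ge\ f_T+\frac{f_T-f_0}{G-1}-\Lambda\sigma\ \ge\ f_T-\frac\xi2-\Lambda\sigma.$$

Finally, Chebyshev's inequality gives $\Pr[k_i^T\ne0]\le2/N$ for each $i$. So $f_T\ge F(0)-2n\cdot2n/N\ge F(0)-\xi/2$. ∎

Intuitively, advancing the countdown moves a little probability from a typical ticket vector to the all-zero one. If the all-zero reports are much better, some agent gains by making its part of that move.

### 4.2 Testing a Profile of Reports

Let $\hat\theta$ be a profile of reports, and let $q$ be the vector that (2) produces from $\hat\eta$. The centre has two ways to test $\hat\theta$.

- **Trial.** Draw $a\in\mathcal A$ uniformly and attempt $\{a\}$. Let $Y\in\{0,1\}$ indicate success. Pay every agent $2-(q_a-Y)^2$.
- **Audit.** Draw $K\in\mathcal K$ and $z\in[-n,n]$ uniformly. If $z\le W(K;\hat\theta)$, attempt $K$ and pay each agent $i$ the amount $\sum_{j\ne i}[\hat v_j(S)-\hat c_j(K)]-z$. Otherwise do nothing.

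Up to terms that do not depend on the reports, an agent's expected utility in a trial is

$$-\frac1m\|p-q\|_2^2.\tag{4}$$

Let $W_i(K)=u_i(K,p)+\sum_{j\ne i}\hat u_j(K,p)$, which does not depend on $i$'s report. Integrating over $z$, agent $i$'s expected utility in an audit is

$$\frac1{4n|\mathcal K|}\sum_K\Big[(W_i(K)+n)^2-\big(W_i(K)-W(K;\hat\theta)\big)^2\Big].\tag{5}$$

Its own report can change (5) by at most $n$. We measure the error of the reports by

$$\mathrm{err}(\hat\theta)=n\|p-q\|_1+\sum_i\max_K|u_i(K,p)-\hat u_i(K,p)|.$$

By (3), for every $K$,

$$|W(K;\hat\theta)-W(K;\theta)|\le\mathrm{err}(\hat\theta).\tag{6}$$

Fix $\alpha\in(0,1/4)$. For $s\in(0,1)$, *testing at precision $s$* means running the trial with probability $\alpha$ and the audit with probability $\beta(s)=\alpha s^2/(2n^2)$. Put $\delta(s)=s\beta(s)$ and $C=4n^2m\sqrt{|\mathcal K|}$.

**Lemma 2.** *Let each $\hat\theta_i$ be a function of $t_i$, and test $\hat\theta$ at precision $s$. If no agent can gain more than $\delta(s)$ from the tests by changing this function, then $\mathbb E\,\mathrm{err}(\hat\theta)\le C\sqrt s$.*

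*Proof.* Define $d_i\in\mathbb R^{\mathcal A}$ by $d_{ia}=w_{ia}(\eta_{ia}-\hat\eta_{ia})$. Then $d=\sum_id_i$ equals $p-q$, and $\sum_i\|d_i\|_2^2\le m$.

Suppose $i$ replaces $\hat\eta_i$ by $(1-s)\hat\eta_i+s\eta_i$. This changes $d$ to $d-sd_i$ and costs at most $n\beta(s)$ in the audit. By (4),

$$\frac\alpha m\,\mathbb E\big[2s\langle d,d_i\rangle-s^2\|d_i\|_2^2\big]\le\delta(s)+n\beta(s)\le\frac{\alpha s^2}n.$$

Summing over $i$ gives $\mathbb E\|d\|_2^2\le ms$, and so $\mathbb E\|d\|_1^2\le m^2s$.

Now suppose $i$ replaces only $\hat u_i$, by $u_i$. The trial is unaffected. By (3), each difference $|W_i(K)-W(K;\hat\theta)|$ becomes at most $n\|d\|_1$. By (5), the original reports must therefore satisfy

$$\sum_K\mathbb E\big(W_i(K)-W(K;\hat\theta)\big)^2\le|\mathcal K|(n^2m^2+4n)s\le3n^2m^2|\mathcal K|s.$$

Since $u_i(K,p)-\hat u_i(K,p)=W_i(K)-W(K;\hat u,p)$, it follows that

$$\mathbb E\max_K|u_i(K,p)-\hat u_i(K,p)|\le nm\sqrt{3|\mathcal K|s}+nm\sqrt s.$$

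Sum over $i$ and add $n\,\mathbb E\|d\|_1\le nm\sqrt s$. ∎

Individual opinions may still be misreported, but the errors must nearly cancel.

### 4.3 The Allocation Rule and Payment Scheme

Given $\varepsilon\in(0,1)$, choose the parameters in the following order. Put $\alpha=\varepsilon/(40n)$ and $s_0=(\varepsilon/(10C))^2$. Take the tickets and $\Lambda$ from Lemma 1 with $\xi=\varepsilon/5$ and $\rho=\delta(s_0)/(4n)$. Finally put

$$s_1=\Big(\frac{\varepsilon}{20C\Lambda}\Big)^2,\qquad\delta^*=\min\Big\{\frac{\delta(s_0)}2,\ \delta(s_1),\ \frac\varepsilon{20\Lambda}\Big\}.$$

Both $H$ and $1/\delta^*$ are polynomial in $n$, $|\mathcal K|$ and $1/\varepsilon$. The *ticket mechanism* runs as follows. All messages are private.

1. Each agent $i$ submits two reports of its type: a *ledger* report $y_i$ and an *anchor* report $x_i^0$.
2. The centre draws the tickets and tells $k_i$ to agent $i$. If $k_i>0$, the agent submits a third report $x_i^{k_i}$.
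3. On disjoint random events, the centre tests $x^0$ at precision $s_0$ and $y$ at precision $s_1$. These events have total probability at most $4\alpha=\varepsilon/(10n)$.
4. Otherwise the centre runs the *main phase*. It attempts $K=K^*(x_1^{k_1},\dots,x_n^{k_n})$ and pays each agent $r_i(y_{-i},K,S)$, as in (1).

A plan is thus a list $(y_i,x_i^0,\dots,x_i^H)$. The main phase solves the same optimisation problems as one run of the GTBM, and no payment exceeds $2n$ in absolute value.

The ledger is needed because (1) gives the agents a common objective only if the preferences entering it are accurate. In the main phase, an agent's ledger report affects only the other agents' payments, so it has no reason to distort it.

### 4.4 Economic Properties

We first check that the guarantees of the GTBM are retained.

**Proposition 1.** *Making every report truthfully is an individually rational ex-post equilibrium of the ticket mechanism. In it, the allocation and payments are those of the truthful GTBM with probability at least $1-\varepsilon$.*

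*Proof.* Let the others be truthful. In the main phase, agent $i$ expects $W(K;\theta)-B_i(\theta_{-i})$, which truth-telling maximises and makes nonnegative. Truth-telling also makes the error terms in (4) and (5) vanish, so it is optimal in each test. A trial pays at least $1$, which covers any cost, and (5) is then nonnegative. The last claim follows from step 3. ∎

**Theorem 1.** *Suppose that trust is a weighted average and assignments succeed independently. In every information structure, every $\delta^*$-equilibrium of the ticket mechanism has expected welfare at least $\mathbb EW^*(\theta)-\varepsilon$.*

*Proof.* Fix such an equilibrium. For each fixed ticket vector $k$, let

$$F(k)=\mathbb E\,W\big(K^*(x_1^{k_1},\dots,x_n^{k_n});\theta\big).$$

The tickets are independent of the types and plans, so the main phase has expected welfare $\mathbb EF(k)$.

*The ledger is accurate.* The report $y_i$ affects $i$'s utility only through the tests of $y$. Since $\delta^*\le\delta(s_1)$, Lemma 2 gives

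$$\mathbb E\,\mathrm{err}(y)\le\varepsilon/(20\Lambda).\tag{7}$$

*The anchors are accurate.* Suppose $i$ changes $x_i^0$ and keeps the rest of its plan. Its utility in the main phase changes only if $k_i=0$, and then by at most $2n$. So it can gain at most $\delta^*+2n\rho\le\delta(s_0)$ from the tests of $x^0$. Lemma 2 gives $\mathbb E\,\mathrm{err}(x^0)\le\varepsilon/10$. By (6),

$$F(0)\ge\mathbb EW^*(\theta)-\varepsilon/5.$$

*The anchors govern the main phase.* When the main phase attempts $K$, agent $i$'s expected utility is within $\mathrm{err}(y)$ of $W(K;\theta)-B_i(y_{-i})$. Consider the deviation in which $i$ keeps $y_i$ and $x_i^0$, and answers each ticket $h\ge1$ with $x_i^{h-1}$. The tests and $B_i$ are unchanged, while the welfare of the main phase becomes $\mathbb EF(D_ik)$. The main phase has probability at least $1/2$, so

$$\mathbb EF(D_ik)-\mathbb EF(k)\le2\delta^*+2\,\mathbb E\,\mathrm{err}(y)\le\varepsilon/(5\Lambda).$$

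Lemma 1 now yields

$$\mathbb EF(k)\ge F(0)-2\varepsilon/5\ge\mathbb EW^*(\theta)-3\varepsilon/5.\tag{8}$$

The tests reduce welfare by at most a further $2n\cdot\varepsilon/(10n)=\varepsilon/5$. ∎

It remains to check that untruthful equilibria are not expensive. In the truthful GTBM, agent $i$ expects $U_i(\theta)=W^*(\theta)-B_i(\theta_{-i})\in[0,n]$, and the centre's expected net outlay is $O(\theta)=\sum_iU_i(\theta)-W^*(\theta)$.

**Proposition 2.** *In every $\delta^*$-equilibrium of the ticket mechanism, each agent's ex-ante expected utility is at least $-\varepsilon$, and the centre's expected net outlay is at most $\sup_\theta O(\theta)+(n+1)\varepsilon$.*

*Proof.* By (6), (7) and (8), agent $i$'s expected utility in the main phase is within $3\varepsilon/5+2\varepsilon/20$ of $\mathbb EU_i(y)$. Its expected utility in any test is within $2n$ of $\mathbb EU_i(y)$, which contributes at most $\varepsilon/5$. So its overall expected utility is within $\varepsilon$ of $\mathbb EU_i(y)\ge0$. Likewise, expected welfare is within $4\varepsilon/5+\varepsilon/20$ of $\mathbb EW^*(y)$. The outlay is total utility minus welfare, so it is within $(n+1)\varepsilon$ of $\mathbb EO(y)$. ∎

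## 5. The Generalised Ticket Mechanism

We now allow any trust function, including ones with correlated failures. Each agent's preferences and opinions range over finite sets. We first identify a loss that no finite mechanism avoids, and then construct a mechanism that incurs almost no other loss.

### 5.1 A Limit on All Finite Mechanisms

**Example 2.** The laboratory now needs one assay, with value $1$ and cost $1/2$. Five agents hold opinions about it. To guard against outliers, trust is the mean of the middle three opinions. The opinions are a uniformly random permutation of a uniformly random row of Table 2.

| Opinions | Trust |
|---|---|
| 0.2, 0.4, 0.4, 0.8, 0.8 | 16/30 |
| 0.2, 0.4, 0.6, 0.6, 0.6 | 16/30 |
| 0.2, 0.2, 0.6, 0.6, 0.8 | 14/30 |
| 0.4, 0.4, 0.4, 0.6, 0.8 | 14/30 |

*Table 2: Opinions that are informative together but not individually.*

Each opinion occurs equally often in the first two rows and in the last two. So every agent expects success with probability $1/2$, whatever its own opinion.

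**Definition 3.** A distribution $\nu$ of type profiles is *opaque* if $u$ is constant under $\nu$ and, for every $i$, $\mathbb E_\nu[tr(\eta)\mid\eta_i]=\mathbb E_\nu[tr(\eta)]$ almost surely. For any distribution $\mu$ of type profiles, put

$$\Gamma(\mu)=\inf\Big\{\sum_l\pi_l\max_K\mathbb E_{\nu_l}W(K;\theta)\ :\ \mu=\sum_l\pi_l\nu_l\Big\},\tag{9}$$

where the infimum is over finite mixtures of opaque distributions $\nu_l$.

Point masses are opaque, so $0\le\Gamma(\mu)\le\mathbb E_\mu W^*(\theta)$. Combining mixtures shows that $\Gamma$ is convex. It is also upper semicontinuous. Indeed, for $s\in(0,1)$, every $\mu'$ close enough to $\mu$ satisfies $\mu'\ge(1-s)\mu$ pointwise, and convexity then gives $\Gamma(\mu')\le(1-s)\Gamma(\mu)+sn$.

A mechanism is *finite* if each agent has finitely many plans, and the plans determine a lottery over one allocation and bounded payments that may depend on the completed set. This permits several rounds of communication, reports after execution, and payments on any scale. The *guarantee* of a mechanism at $\mu$ is the infimum of its expected welfare over all information structures with type distribution $\mu$ and all their equilibria.

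**Proposition 3.** *No finite mechanism has a guarantee above $\Gamma(\mu)$ at $\mu$.*

*Proof.* Take a mixture as in (9). Let every agent observe $l$, its own type and a private random number. For each $l$, consider the complete-information game induced by the mechanism when preferences are those of $\nu_l$ and execution follows $\mathbb E_{\nu_l}tr(\eta)$. This finite game has a mixed Nash equilibrium. Let the agents play it, ignoring their opinions.

For fixed plans, expected utility is affine in the true forecast. By opacity, each type of each agent therefore evaluates every plan exactly as in the complete-information game. So we have an equilibrium. Given $l$, its allocation is independent of $\theta$, and its welfare is at most $\max_K\mathbb E_{\nu_l}W(K;\theta)$. ∎

In Example 2, efficient allocation yields $1/60$, but $\Gamma(\mu)=0$.

### 5.2 Testing Reports Under a General Trust Function

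To match this bound we make two assumptions.

- **(A1)** The requester and performer of each assignment are different agents.
- **(A2)** Every allocation can succeed in full: $p_0=\min_{K,\eta}tr(\eta)(K\mid K)>0$.

The forecast may now be unavoidably wrong, so we need an audit that works whatever the agent believes.

An *entry* of agent $i$ is a number $v_i(K)$ with $K=K_i\ne\emptyset$, or a number $c_i(K)$ with $K=K^i\ne\emptyset$. Its *size* is $|K|$. The entries determine $u_i$. Let $L$ be the total number of entries. Let $\gamma\in(0,1]$ be a lower bound on the gap between distinct possible values of an entry, and put $\omega=p_0\gamma^2/(8L)$.

**Audit.** Pay everybody a fee of $1$. Draw an entry with probability proportional to $\omega^{|K|}$, and draw $z\in[0,1]$ uniformly.

- For a cost entry of $i$: if $z\ge\hat c_i(K)$, attempt $K$ and pay $z$ to $i$.
- For a value entry of $i$: if $z\le\hat v_i(K)$, attempt $K$. Charge $i$ the amount $z$ if $S=K$, and $\hat v_i(S)$ otherwise.

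In the remaining cases nothing is attempted.

**Lemma 3.** *At every type profile, an agent that reports $\hat u_i\ne u_i$ obtains at least $\kappa=\omega^mp_0\gamma^2/4$ less expected utility from the audit than by reporting $u_i$. A truthful agent obtains nonnegative expected utility.*

*Proof.* Let $h$ be the smallest size of a misreported entry. Draws of smaller entries, or of other agents' entries, give $i$ the same utility as under truth-telling.

Consider an entry of $i$ of size $h$, and integrate over $z$, using (A1). Relative to truth-telling, $i$ loses $(\hat c_i(K)-c_i(K))^2/2$ on a cost entry. On a value entry, all proper subsets of $K$ are charged at their true values, so $i$ loses $tr(\eta)(K\mid K)\,(\hat v_i(K)-v_i(K))^2/2$. These losses are nonnegative, and one is at least $p_0\gamma^2/2$.

On any larger entry, $i$ gains at most $2$. The weights $\omega^{|K|}$ sum to at most $1$, so the net expected loss is at least

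$$\omega^hp_0\gamma^2/2-2L\omega^{h+1}=\omega^hp_0\gamma^2/4\ge\kappa.$$

A truthful agent never loses on its own entries, and the fee covers its costs on other entries. ∎

We next let the agents correct the pooled forecast. Equip forecasts with the norm $\|q\|^2=|\mathcal K|^{-1}\sum_{K,S}q(S\mid K)^2$. Any two forecasts have squared distance at most $2$. Fix an integer $R\ge1$ and $\zeta\in(0,1/2]$. Let $Q$ be a finite set of forecasts that contains every $tr(\eta)$ and is within squared distance $\zeta$ of every forecast.

An *extended report* consists of a type report $(\hat u_i,\hat\eta_i)$ and *revision rules* $\psi_i^1,\dots,\psi_i^R$. Each rule maps a preference profile and a forecast in $Q$ to a forecast in $Q$. The *truthful* extended report gives the true type and never changes the forecast. From a profile of extended reports, the centre computes

$$q_0=tr(\hat\eta),\qquad q_r=\psi^r_{J_r}(\hat u,q_{r-1})\quad(1\le r\le R),$$

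where $J_1,\dots,J_R$ are independent, uniformly random agents. The *proposed allocation* is $K^*(\hat u,q_r)$ for a uniformly random $r\in\{0,\dots,R-1\}$.

**Trial.** Attempt a uniformly random $K\in\mathcal K$. With $b_r=(1-\zeta)\zeta^r$, pay everybody

$$1+\sum_{r=0}^Rb_r\Big(1-\frac12\sum_{S'\subseteq K}\big(q_r(S'\mid K)-\mathbf 1[S'=S]\big)^2\Big).$$

Each score in the outer parentheses lies in $[0,1]$, so the payment lies in $[1,2]$. Writing $P=tr(\eta)$, the expected score of $q_r$ is $-\frac12\|q_r-P\|^2$ plus a term independent of the reports.

**Lemma 4.** *For every $\xi>0$ there are $R$, $\zeta$, $Q$ and $\delta\in(0,1)$ with the following property. Take any information structure, with type distribution $\mu$, and let each agent's extended report be a function of $t_i$. Suppose that $\hat u=u$ almost surely, and that no agent can raise its expected trial payment by more than $\delta$ by changing its revision rules. Then the proposed allocation has expected welfare at least $\Gamma(\mu)-\xi$.*

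*Proof.* *Step 1: nearly opaque distributions.* For a distribution $\nu$ with constant preferences $u$, and any forecast $q$, define the continuous function

$$\Delta(\nu,q)=\sum_i\sum_e\Big\|\sum_{\eta:\,\eta_i=e}\nu(u,\eta)\,\big(tr(\eta)-q\big)\Big\|=\sum_i\mathbb E_\nu\big\|\mathbb E_\nu[P\mid\eta_i]-q\big\|.$$

We claim that there is a constant $M$, depending only on the setting and $\xi$, such that whenever $K$ maximises $W(\cdot\,;u,q)$,

$$\mathbb E_\nu W(K;\theta)\ge\Gamma(\nu)-\xi/2-M\Delta(\nu,q).\tag{10}$$

Fix one of the finitely many pairs $(u,K)$. Consider the pairs $(\nu,q)$ for which $K$ is a maximiser and $\Gamma(\nu)-\mathbb E_\nu W(K;\theta)\ge\xi/2$. They form a compact set, since $\Gamma$ is upper semicontinuous. Outside it there is nothing to prove.

If $\Delta(\nu,q)=0$, then $\nu$ is opaque with mean forecast $q$. In that case $\Gamma(\nu)\le\max_{K'}W(K';u,q)=\mathbb E_\nu W(K;\theta)$. Thus $\Delta$ is at least some $\Delta_0>0$ on the compact set, and any $M\ge2n/\Delta_0$ works. This proves the claim.

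Choose $R$ and $\zeta$ so that $Mn\sqrt{2/R+7n\zeta}\le\xi/2$. Take a corresponding $Q$, and put $\delta=\zeta b_R$.

*Step 2: the agents nearly agree with the forecast.* Let $e_r=\mathbb E\|q_r-P\|^2$ and $Z_i^r=\mathbb E[P\mid t_i,u,q_r]$. For $r<R$, agent $i$ can replace $\psi_i^{r+1}$ by the rule that returns a point of $Q$ nearest to $Z_i^r$. This leaves $q_0,\dots,q_r$ unchanged. By orthogonality of conditional expectation, the new rule has mean squared error at most

$$\mathbb E\|Z_i^r-P\|^2+\zeta=e_r-\mathbb E\|Z_i^r-q_r\|^2+\zeta.$$

The rule is used with probability $1/n$, and the later scores have total weight at most $2\zeta b_{r+1}$. So a reduction of $x$ in its mean squared error gains at least $b_{r+1}(x/(2n)-2\zeta)$. The gain is at most $\delta\le\zeta b_{r+1}$, and hence $x\le6n\zeta$. Therefore

$$\mathbb E\|\psi_i^{r+1}(u,q_r)-P\|^2\le e_r-\mathbb E\|Z_i^r-q_r\|^2+7n\zeta.$$

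The average of the left side over $i$ is $e_{r+1}$. Summing over $r$, using $e_0\le2$, and applying the Cauchy–Schwarz inequality gives

$$\frac1R\sum_{r<R}\sum_i\mathbb E\|Z_i^r-q_r\|\le n\sqrt{2/R+7n\zeta}.\tag{11}$$

*Step 3: welfare.* Let $\nu_r$ be the conditional distribution of $\theta$ given $(u,q_r)$. Since $t_i$ determines $\eta_i$, Jensen's inequality gives $\mathbb E\Delta(\nu_r,q_r)\le\sum_i\mathbb E\|Z_i^r-q_r\|$. Since $\mathbb E\nu_r=\mu$, convexity gives $\mathbb E\Gamma(\nu_r)\ge\Gamma(\mu)$. Apply (10) to $(\nu_r,q_r)$ and $K^*(u,q_r)$, take expectations, and average over $r$. By (11), the expected welfare is at least $\Gamma(\mu)-\xi$. ∎

### 5.3 The Mechanism and Its Economic Properties

Given $\varepsilon\in(0,1)$, apply Lemma 4 with $\xi=\varepsilon/3$. Put $\alpha=\varepsilon/(12n)$ and $\beta=\alpha\kappa/2$. Take the tickets from Lemma 1 with the same $\xi$ and with $\rho=\beta\delta/(4n)$. The *generalised ticket mechanism* runs as follows, again with private messages.

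1. Each agent submits an extended report $x_i^0$, its anchor. Let $\hat\theta_i^0$ be the type report it contains.
2. The centre tells $k_i$ to agent $i$. If $k_i>0$, the agent submits another extended report $x_i^{k_i}$.
3. With probability $\alpha$ the centre audits the anchors. With probability $\beta$ it instead runs the trial on them.
4. Otherwise it attempts the allocation $K$ proposed by $(x_1^{k_1},\dots,x_n^{k_n})$, and pays $r_i(\hat\theta^0_{-i},K,S)$.

The mechanism is finite. It needs no separate ledger, because the audit will make the anchors' preferences exactly true.

**Theorem 2.** *Suppose that type sets are finite and that (A1) and (A2) hold. For any trust function, the generalised ticket mechanism has the following properties.*

*(i) Truth-telling is an individually rational ex-post equilibrium. In it, the allocation and payments are those of the truthful GTBM with probability at least $1-\varepsilon$. Otherwise each payment lies in $[0,2]$.*

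*(ii) In every information structure, with any type distribution $\mu$, every equilibrium has expected welfare at least $\Gamma(\mu)-\varepsilon$.*

*Consequently, for every $\mu$, the supremum of the guarantees of all finite mechanisms is exactly $\Gamma(\mu)$.*

*Proof.* (i) Against truthful opponents, truth-telling makes every $q_r$ equal to $P$. This maximises both the expected trial payment and the main-phase utility $W(K;\theta)-B_i(\theta_{-i})$, and gives nonnegative utility in both. Lemma 3 covers the audit. The tests have probability $\alpha+\beta\le\varepsilon$ and make payments in $[0,2]$.

(ii) Suppose an agent's anchor misreports its preferences. Correcting them, and changing nothing else, gains at least $\alpha\kappa$ from the audit. It loses at most $\beta$ in the trial and $2n\rho$ in the main phase. Since $\beta+2n\rho\le3\beta/2<\alpha\kappa$, the anchors contain the true preferences almost surely in every equilibrium.

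Changing the anchor's revision rules does not affect the audit, and loses at most $2n\rho$ in the main phase. So it can raise the expected trial payment by at most $2n\rho/\beta\le\delta$. Let $F(k)$ be the expected welfare of the allocation proposed by $(x_1^{k_1},\dots,x_n^{k_n})$. Lemma 4 gives $F(0)\ge\Gamma(\mu)-\varepsilon/3$.

As the anchors' preferences are true, agent $i$'s expected utility in the main phase is exactly $\mathbb EF(k)-\mathbb EB_i(\hat\theta^0_{-i})$. Answering each ticket $h\ge1$ with $x_i^{h-1}$ changes neither the tests nor $B_i$. Hence $\mathbb EF(D_ik)\le\mathbb EF(k)$. Lemma 1 with $\sigma=0$ gives $\mathbb EF(k)\ge\Gamma(\mu)-2\varepsilon/3$. The tests cost at most a further $2n(\alpha+\beta)\le\varepsilon/3$.

The final claim follows from (ii) and Proposition 3. ∎

The agents need not know the prior if they learn. Suppose the mechanism is run repeatedly on an arbitrary sequence of type profiles. An agent has *vanishing swap regret* if no fixed map from its own type and plan to another plan would raise its average expected utility, in the limit superior, holding the others' plans fixed (cf. Hart & Mas-Colell, 2000).

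**Corollary 1.** *Under the assumptions of Theorem 2, let all agents have vanishing swap regret. Let $\mu_T$ be the empirical type distribution and $\overline W_T$ the average expected welfare of the first $T$ runs. Then $\liminf_T\,[\overline W_T-\Gamma(\mu_T)]\ge-\varepsilon$.*

*Proof.* Take any subsequence along which the empirical distribution of types and plans converges. In the limit distribution, let $t_i$ consist of $i$'s type and plan. Vanishing swap regret says that following these plans is an equilibrium. Apply Theorem 2 and the upper semicontinuity of $\Gamma$. ∎

### 5.4 Trust Functions That Lose Nothing

Following Ostrovsky (2012), call $tr$ *separable* if it is constant on the support of every opaque distribution. In that case every mixture in (9) has value $\mathbb E_\mu W^*(\theta)$, and we obtain the following.

**Corollary 2.** *Under the assumptions of Theorem 2, if $tr$ is separable, then every equilibrium of the generalised ticket mechanism has expected welfare at least $\mathbb EW^*(\theta)-\varepsilon$.*

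For independent successes with probabilities $p_a(\eta)$, separability can be checked with the criterion of DeMarzo and Skiadas (1999) and Ostrovsky (2012). Suppose that for each $a$, and each $z$ between the least and greatest values of $p_a$, there are functions $\phi_i$ with

$$(p_a(\eta)-z)\sum_i\phi_i(\eta_i)>0\quad\text{whenever }p_a(\eta)\ne z.$$

Under an opaque distribution with $z=\mathbb Ep_a$, the left side has mean zero. Hence $p_a=z$ almost surely. The criterion covers:

- **Ratios** $\sum_if_i(\eta_i)/\sum_ig_i(\eta_i)$ with positive denominator. These include weighted averages and beta reputation scores based on pooled counts of successes and failures. Take $\phi_i=f_i-zg_i$.
- **Transformed sums** $g(\sum_if_i(\eta_i))$ with $g$ continuous and strictly increasing, such as pooled log-odds. Take $\phi_i=f_i-g^{-1}(z)/n$.
- **Medians** of an odd number of opinions. Take $\phi_i=\operatorname{sign}(\eta_{ia}-z)$.

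Conversely, suppose that some $p_a$ varies under an opaque distribution. Give assignment $a$ value $1$ and cost $\mathbb Ep_a$, and set all other values and costs to zero. Efficient welfare is then positive, while $\Gamma=0$. So, with independent successes, separability is necessary if Corollary 2 is to hold for all preferences.

## 6. Discussion

Under a common prior and the assumptions above, the bad equilibria of the GTBM have two sources. Miscoordination can be removed by tickets at negligible cost. Opacity cannot be overcome by any finite mechanism, and (9) gives its exact price. This also gives a new criterion for choosing a trust model: trimming outliers can destroy a guarantee that both the mean and the median possess. Several limitations remain.

- **The common prior.** Some link between beliefs and actual frequencies is essential. Take one task of value $1$ and cost $1/2$, with trust equal to the average of two opinions in $\{0.2,0.8\}$. If each agent is sure that the other disagrees with it, every type expects success with probability $1/2$. The argument of Proposition 3 then gives an equilibrium that ignores the opinions, even if in fact they always agree.

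- **Participation and budget.** Individual rationality is exact in the truthful equilibrium. For other equilibria we prove only the ex-ante bound of Proposition 2, and only for weighted averages. Both mechanisms inherit any deficit of the GTBM.

- **Strength of incentives.** The tolerance $\delta^*$ is inverse polynomial in $n$, $|\mathcal K|$ and $1/\varepsilon$, but it is very small, and $|\mathcal K|$ can be exponential in the number of tasks. The generalised mechanism has long reports, and its constants come from a compactness argument. We do not know whether it can be made succinct for every separable trust function.

- **Collusion.** Our results cover any self-enforcing agreement made before the mechanism starts. They do not cover binding side contracts, or agents who compare their tickets. The second problem disappears if each agent submits its whole plan in one round, at the price of longer messages.
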